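\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Op}{O_{\rm p}}
\newcommand{\op}{o_{\rm p}}

\title{Locally stationary autoregression with rough coefficients:\\ minimax rates, Stein equations and optimal tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the locally stationary autoregression of Felix, La Vecchia, Liu and Ma when the coefficient curves are only H\"older continuous of some order $\beta>0$ and the innovation law is unknown. In the first part, we show that the minimax exponent for estimating the cumulated slopes, and for testing the order of the autoregression, is $\min\{1/2,(q+1)\beta\}$. Here $q$ is the lowest order of a linear differential equation with affine coefficients satisfied by the innovation density. The Gaussian law has $q=1$. The logistic law, proper Gaussian mixtures and all bounded laws have $q=\infty$, so they allow root-$n$ estimation and asymptotically distribution-free tests however small $\beta$ is. In the second part, we find and attain the local power envelope for testing serial dependence around a rough trend. It is a step function of $\beta$, and it falls to the level of the test only for Gaussian innovations.
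\end{abstract}

\section{Introduction}

\citet{FLLM} estimate the conditional quantiles of an autoregression whose coefficients change smoothly over time. They end by asking whether the testing theory built on autoregression rank scores has a locally stationary counterpart. In the stationary case, that theory gives tests with three properties: they are insensitive to the unknown autoregressive parameters, their null limit does not depend on the innovation law, and they detect alternatives at distance $n^{-1/2}$. Under local stationarity the nuisance parameter is a set of curves, and such tests need not exist. We determine when they do (Section \ref{sec:2}) and, for the hypothesis of serial independence, how powerful they can be (Section \ref{sec:3}). We first review the results closest to ours.

\subsection{Testing in nonstationary AR processes}

Regression rank scores are due to \citet{GJ92}. \citet{KS95} carried them over to stationary autoregressions, and \citet{HJ99} used them to construct locally asymptotically optimal tests, in particular for the order of the model.

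For locally stationary processes \citep{D97}, inference usually rests on smoothness of the coefficients. \citet{ZW12}, \citet{XKZ22} and \citet{FLLM} require derivatives, and \citet{BLLC26} require Lipschitz curves. \citet{M23} allows rougher variation and estimates integrated parameters at the root-$n$ rate by linearizing around a pilot. The quadratic remainder must then be $\op(n^{-1/2})$, which over a H\"older class calls for $\beta>1/2$; see also \citet{MW25}. A natural guess for the true limit is $\beta=1/4$, because a $\beta$-H\"older mean prevents the estimation of a noise variance at a rate faster than $n^{-2\beta}$ \citep{WBCL08}.

We show that this guess is right for Gaussian innovations and wrong in general. The limit is $\beta=1/(2q+2)$, where $q\in\{1,2,\dots,\infty\}$ is an algebraic characteristic of the innovation law. One family of procedures attains the optimal exponent without knowing that law. It is based on scores of local residuals. These scores are not functions of ranks, but the resulting tests have the three properties listed above.

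\subsection{Higher-order orthogonality and non-Gaussian noise}

The use of non-Gaussianity to separate effects that second moments confound goes back at least to \citet{R50}. In the partially linear model with independent data, \citet{MSZ18} show that second-order orthogonal moments exist exactly when the treatment noise is non-Gaussian. \citet{JMS25} obtain insensitivity of order $r$ whenever the cumulant of order $r+1$ is nonzero, show that the required cumulants can be computed from inaccurate residuals, and prove a minimax barrier in the Gaussian case. Our calibration step builds on these ideas.

For a known likelihood, scores orthogonal to higher derivatives of the density are studied by \citet{WL96} and \citet{BJW24}; see also \citet{RLTV08} and \citet{BJNW26}. The score in Section \ref{sec:3} is of this type. We also use a form of the generalized jackknife \citep{SGO71}, and our lower bounds use moment-matching priors, as in \citet{WBCL08}.

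With rough slopes, the distinction between Gaussian and non-Gaussian noise no longer decides the problem. There are smooth innovation laws, with nonzero cumulants of every order from two on, for which root-$n$ inference is impossible when $\beta$ is small. We identify all smooth laws for which this happens, and find the exponent for each.

\section{Rough coefficients}\label{sec:2}

Throughout, we observe
\begin{equation}\label{model}
X_t=\theta_t^\top U_t+\varepsilon_t,\qquad U_t=(1,X_{t-1},\dots,X_{t-p})^\top,\qquad t=1,\dots,n,
\end{equation}
where $X_t=0$ for $t\le0$, $\theta_t=\theta(t/n)$, $\theta=(\alpha,\phi^\top)^\top$ and $\phi=(\phi_1,\dots,\phi_p)^\top$. The innovations are i.i.d.\ with law $F$, and $\cF_t=\sigma(\varepsilon_s:s\le t)$. The conditional $\tau$-quantile of $X_t$ is $\theta_t^\top U_t+F^{-1}(\tau)$, so $\phi$ is the slope of every autoregression quantile.

\subsection{A motivating example}\label{sec:mot}

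Take $p=1$, $\phi\equiv0$ and $\alpha_t=h(z_t+z_{t-1})$, with independent random signs $z_t$ and $h\asymp n^{-\beta}$. Every realization of this intercept lies on a $\beta$-H\"older curve. The data have lag-one autocovariance $h^2$, which exceeds $n^{-1/2}$ when $\beta<1/4$. Thus a rough trend looks like an autoregression. Higher cumulants can tell them apart. The cumulant of order $r$ of $(X_t,X_{t-1},\dots,X_{t-1})$ is $O(h^r)$ here, whereas a small constant slope contributes about $\phi$ times the $r$th cumulant of $F$.

When the slope is also rough, more is needed. Let $(\tilde\alpha,\tilde\phi)$ be a trial value with residuals $r_s$, and try to estimate the slope at the single date $t$ by $\tilde\phi+w(r_{t-1})r_t$. Given $\cF_{t-2}$, its mean is
\[
\tilde\phi+(\alpha_t-\tilde\alpha)\,\E[w(r_{t-1})\mid\cF_{t-2}]+(\phi(t/n)-\tilde\phi)\,\E[w(r_{t-1})X_{t-1}\mid\cF_{t-2}].
\]
Now $r_{t-1}=\varepsilon_{t-1}+x$, for a small unknown shift $x$. The bias is therefore of order $k+1$ in the errors if
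\[
\E\,w(\varepsilon+x)=O(x^k),\qquad \E\,(\varepsilon+x)w(\varepsilon+x)=1+O(x^k).
\]
These conditions prescribe the integrals of $w$ against the $2k$ functions $f^{(l)}(y)$ and $yf^{(l)}(y)$, $l<k$, where $f$ is the innovation density. They can be met when those functions are linearly independent. We shall see that a linear dependence is an obstacle for every procedure.

\subsection{Basic notions}

Fix $\beta\in(0,1]$, $L\ge1$ and $\rho\in(0,1)$.

\begin{assumption}\label{A1}
The curve $\theta$ belongs to the class $\Theta_\beta$ defined by $|\alpha(u)|\le L$, $\sum_j|\phi_j(u)|\le\rho$ and $|\theta(u)-\theta(v)|\le L|u-v|^\beta$ for $u,v\in[0,1]$.
\end{assumption}

\begin{assumption}\label{A2}
$F$ has mean zero, standard deviation $\sigma\in[1/L,L]$ and finite moments of all orders.
\end{assumption}

The next condition is used only for lower bounds and for the reference density of Section \ref{sec:3}.

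\begin{assumption}\label{A3}
$F$ has a positive $C^\infty$ density $f$, and each $|f^{(l)}/f|$ is bounded by a polynomial.
\end{assumption}

\begin{definition}
The \emph{Stein order} $q=q(F)$ is the least integer for which
\begin{equation}\label{stein}
\sum_{l=0}^q(a_l+b_ly)f^{(l)}(y)=0
\end{equation}
holds with real $a_l,b_l$ not all zero. If there is no such integer, $q=\infty$. When $F$ has no smooth density, $f$ stands for the measure $dF$ and (\ref{stein}) is read in the sense of distributions.
\end{definition}

Integration by parts turns (\ref{stein}) into a Stein identity with affine coefficients, of the kind studied by \citet{AAPS20}. Since $\sigma>0$, we have $q\ge1$. Suppose that $\kappa(s)=\log\E e^{s\varepsilon}$ is finite near zero. By Fourier transformation and analytic continuation, (\ref{stein}) is equivalent to $P+Q\kappa'=0$ for real polynomials $P,Q$ of degree at most $q$, not both zero. Hence $q$ is the degree of $\kappa'$ if this function is rational, and $q=\infty$ otherwise. This gives the following examples.

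\begin{center}
\begin{tabular}{lcc}
\hline
Innovation law (centered) & $q$ & $1/(2q+2)$\\
\hline
Gaussian & $1$ & $1/4$\\
Gaussian plus an independent gamma & $2$ & $1/6$\\
Gaussian plus an independent Laplace & $3$ & $1/8$\\
Gaussian plus $r$ independent gammas with distinct scales & $r+1$ & $1/(2r+4)$\\
Logistic & $\infty$ & $0$\\
Finite mixture of two or more distinct Gaussians & $\infty$ & $0$\\
Any nondegenerate bounded law & $\infty$ & $0$\\
\hline
\end{tabular}
\end{center}

For the logistic law, $\kappa'(s)=1/s-\pi\cot\pi s$. In the last two rows $\E e^{s\varepsilon}$ is entire, so a rational $\kappa'$ would make it a polynomial times the exponential of a polynomial. For a mixture, this contradicts the linear independence of distinct exponentials over the polynomials. For a bounded law, the exponent would be linear, and boundedness of the characteristic function would force degeneracy. All rows but the last satisfy Assumption \ref{A3}.\footnote{For the logistic law, $f^{(l)}/f$ is a polynomial in $F$. The other laws have a Gaussian component $sZ$. Then $f^{(l)}(y)/f(y)$ is the conditional mean of a polynomial in $Z$ given $\varepsilon=y$. It is polynomially bounded by Jensen's inequality, since $\E[e^{Z^2/2}\mid\varepsilon=y]=\{s\sqrt{2\pi}f(y)\}^{-1}\le Ce^{Cy^2}$.}

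Our object of inference is the \emph{cumulated slope}
\[
S_n(u)=\frac1n\sum_{t\le nu}\phi(t/n)\in\R^p,\qquad u\in[0,1].
\]
We use a sum and not an integral because the data depend on $\theta$ only through its values at the points $t/n$. The hypothesis that the order is below $p$ makes $S_{n,p}$ vanish. The hypothesis of constant slopes makes $S_n$ linear, up to rounding.

\subsection{Estimation method}\label{sec:method}

The tuning parameter is an even integer $K\ge6$. Put $m=\lceil n^{2/K}\rceil$ and $\cT=\{t:2(K+1)m<t\le n\}$.

\medskip\noindent\textit{Step 1: local pilots.} Let $Y_s=(U_sU_s^\top,U_sX_s)$ and $\hat\mu_t=m^{-1}\sum_{s=t-m+1}^tY_s$. Let $\mu(\vartheta)=(\Gamma,g)$ be the mean of $Y_s$ in the stationary autoregression with coefficient $\vartheta$, so that $\vartheta=\Gamma^{-1}g$. As $\vartheta$ and $\sigma$ range over the values allowed by Assumptions \ref{A1} and \ref{A2}, these means form a compact set on which $\Gamma$ is invertible. Fix a smooth, compactly supported function $\Psi$ equal to $\Gamma^{-1}g$ on that set. For nonempty $J\subset\{1,\dots,K\}$ define
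\[
\hat\theta_{t,J}=\Psi\Big(\frac1{|J|}\sum_{i\in J}\hat\mu_{t-2im}\Big),\qquad\lambda_J=\frac{(-1)^{K-|J|}|J|^K}{K!}.
\]
For any function $R$ of a trial coefficient $\vartheta$, put $\cP_tR=\sum_J\lambda_JR(\hat\theta_{t,J})$. This combination removes the bias caused by the sampling noise of the pilots, which allows very short windows.

\medskip\noindent\textit{Step 2: calibration.} Let $r_s(\vartheta)=X_s-\vartheta^\top U_s$. For a function $v$ on $\R$, set
\[
\Lambda v=\E\,v(\varepsilon),\qquad\hat\Lambda v=\frac1{|\cT|}\sum_{t\in\cT}\cP_t\{v(r_t)\}.
\]
Let $\mathcal H$ be the reproducing kernel Hilbert space of $\exp\{-(y-y')^2/2\}$. Define $D_k:\mathcal H\to\R^{2k}$ by
\[
D_kw=\big(\Lambda\{(y^jw)^{(l)}\}\big)_{j\in\{0,1\},\ 0\le l<k},
\]
and let $G_k=D_kD_k^*$. Define $\hat D_k$ and $\hat G_k$ in the same way from $\hat\Lambda$. Let $\hat k$ be the largest $k\le K/2$ for which the eigenvalues of $\hat G_k$ are at least $1/\log n$. With $e_i$ the unit vector in position $(j,l)=(i,0)$, put
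\[
\hat w_i=\hat D_{\hat k}^*\hat G_{\hat k}^{-1}e_i,\qquad i=0,1.
\]
If no $k$ qualifies, put $\hat w_i=0$. The function $\hat w_1$ solves the sample version of the conditions in Section \ref{sec:mot}. The function $\hat w_0$ screens off the other lags.

\medskip\noindent\textit{Step 3: scores.} Write $\vartheta=(\vartheta_0,\dots,\vartheta_p)^\top$. Let $B(\vartheta)$ be the lower triangular $p\times p$ Toeplitz matrix with first column $(1,-\vartheta_1,\dots,-\vartheta_{p-1})^\top$. For $w=(w_0,w_1)$, let $W_t\in\R^p$ have components
\[
W_{t,j}=w_1(r_{t-j})\prod_{1\le i\le p,\ i\ne j}w_0(r_{t-i}).
\]
Put $\zeta_t(\vartheta;w)=B(\vartheta)W_tr_t$ and $\xi_t(\vartheta;w)=(\vartheta_1,\dots,\vartheta_p)^\top+\zeta_t(\vartheta;w)$, with all residuals taken at $\vartheta$. The estimator is
\[
\hat S_n(u)=\frac1n\sum_{t\in\cT,\ t\le nu}\cP_t\,\xi_t(\cdot\,;\hat w).
\]

\subsection{Minimax rates and tests}

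Let
\[
k=\min(q,K/2),\qquad\gamma=(k+1)\beta(1-2/K).
\]
We show in the Appendix that $G_k$ is invertible. Put $w_i^*=D_k^*G_k^{-1}e_i$. Let $W_t^*$ be $W_t$ computed from $w^*$ and the true innovations, and let $\Sigma=\sigma^2\E[W_t^*W_t^{*\top}]$.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, uniformly in $\theta\in\Theta_\beta$,
\[
\sup_{u\in[0,1]}\Big|\hat S_n(u)-S_n(u)-\frac1n\sum_{p<t\le nu}B(\theta_t)W_t^*\varepsilon_t\Big|=\Op(n^{-\gamma})+\op(n^{-1/2}).
\]
In particular, $\sup_u|\hat S_n-S_n|=\Op(n^{-\min(\gamma,1/2)})$. The matrix $\Sigma$ is positive definite. If $\gamma>1/2$, then, as processes in $u$,
\[
\sqrt n\{\hat S_n(u)-S_n(u)\}\to^{\mathcal D}\int_0^uB(\theta(v))\Sigma^{1/2}\,d\mathbb W(v),
\]
where $\mathbb W$ is a standard Brownian motion in $\R^p$.
\end{theorem}

\begin{theorem}\label{T2}
Under Assumptions \ref{A2} and \ref{A3} there is $c>0$ such that the following hold, even if $f$ is known.

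(i) For every $j\le p$ and every sequence of estimators $\tilde S_n$,
\[
\liminf_n\sup_{\theta\in\Theta_\beta}\Prob_\theta\big(|\tilde S_n-S_{n,j}(1)|\ge c\,n^{-\min\{1/2,(q+1)\beta\}}\big)>0.
\]

(ii) Let $p\ge2$ and $q<\infty$. Consider testing $\phi_p\equiv0$ against $S_{n,p}(1)\ge c\,n^{-(q+1)\beta}$ within $\Theta_\beta$. For every sequence of tests, the two maximal error probabilities have sum at least $1-o(1)$.
\end{theorem}

The two theorems match. If $(q+1)\beta>1/2$, then $\gamma>1/2$ for all large $K$, and the minimax rate is $n^{-1/2}$. When $q=\infty$, any admissible $K\ge1+1/\beta$ suffices. If $(q+1)\beta\le1/2$, then $\gamma$ tends to $(q+1)\beta$ as $K$ grows. Thus, under Assumption \ref{A3}, the minimax exponent is
\[
\min\{1/2,\ (q+1)\beta\}.
\]
For $p\ge2$ this is also the exponent of the separation rate for testing the order. The upper bound follows by rejecting when $|\hat S_{n,p}(1)|>n^{-\min(\gamma,1/2)}\log n$. The barrier $n^{-1/2}$ is the first step in the proof of Theorem \ref{T2}.

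In the root-$n$ regime, the tests have standard critical values. Let $\hat\zeta_t=\cP_t\zeta_t(\cdot\,;\hat w)$ and $\hat V=n^{-1}\sum_{t\in\cT}\hat\zeta_t\hat\zeta_t^\top$.

\begin{corollary}\label{C1}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\gamma>1/2$.

(i) If $\phi_j\equiv0$, then $(n/\hat V_{jj})^{1/2}\sup_u|\hat S_{n,j}(u)|\to^{\mathcal D}\sup_u|\mathbb W_1(u)|$.

(ii) If $\phi$ is constant, then $\sqrt n\sup_u|\hat V^{-1/2}\{\hat S_n(u)-u\hat S_n(1)\}|\to^{\mathcal D}\sup_u|\mathbb W(u)-u\mathbb W(1)|$.

The corresponding tests have power tending to one along any sequence in $\Theta_\beta$ for which $\sqrt n\sup_u|S_{n,j}(u)|$, respectively $\sqrt n\sup_u|S_n(u)-uS_n(1)|$, tends to infinity.
\end{corollary}

The proofs are in the Appendix.

\medskip\noindent\textbf{Remark.} First, Theorem \ref{T1} requires no density, and the estimator uses neither $F$ nor $q$. Second, the result holds for each fixed $F$. The variance involves $G_k^{-1}$ and may be large when $F$ is close to a law of Stein order below $k$. Third, nonzero cumulants are not enough. A Gaussian plus an independent gamma variable has positive cumulants of every order from two on, yet Theorem \ref{T2} excludes root-$n$ inference for $\beta<1/6$.

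\section{Optimal tests around a rough trend}\label{sec:3}

\subsection{Basic notions}

We now let only the intercept vary and look for exact constants. Consider
\[
X_t=\alpha(t/n)+\phi X_{t-1}+\varepsilon_t,
\]
with $\alpha$ as in Assumption \ref{A1} and a constant $\phi$. We test $\phi=0$ against $\phi=c/\sqrt n$, where $c>0$. Without a trend, this is the problem of testing randomness treated by \citet{HIP85}.

Let $f$ satisfy Assumptions \ref{A2} and \ref{A3}, with $\psi=-f'/f$ and $I=\E_f\psi^2$. Let $P_k$ be the projection in $L^2(f)$ of the function $y$ on the span of $f'/f,\dots,f^{(k-1)}/f$, with $P_1=0$. Define
\[
\chi_k(y)=y-P_k(y),\qquad I_k(f)=I\cdot\E_f\chi_k^2 .
\]
Thus $I_1=\sigma^2I$ is the classical information, $I_2=\sigma^2I-1$, and the sequence $I_k$ is nonincreasing.

\subsection{Methodology}

In this section $k$ is the least positive integer with $(k+1)\beta>1/2$. Take an even $K\ge\max(6,2k)$ with $(k+1)\beta(1-2/K)>1/2$. Construct $\cP_t$ and $\hat\Lambda$ as in Section \ref{sec:method} with $p=0$, so that the pilots are truncated local means and $r_s=X_s-\vartheta$.

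Choose a reference density $f$ with $I_k(f)>0$, and put $\hat v_0=\psi-\hat\Lambda\psi$. Let $\hat v_1$ be $\chi_k$ minus the polynomial of degree less than $k$ for which $\hat\Lambda\hat v_1^{(l)}=0$, $0\le l<k$. These equations are triangular and have a unique solution. The test statistic is
\[
T_n=\big(n\,\hat\Lambda\hat v_0^2\;\hat\Lambda\hat v_1^2\big)^{-1/2}\sum_{t\in\cT}\cP_t\{\hat v_0(r_t)\hat v_1(r_{t-1})\},
\]
with $T_n=0$ if the expression under the root is not positive. Fix a level $\alpha_0\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha_0)$, where $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{T3}
Let $\beta\in(0,1]\setminus\{1/4,1/6,1/8,\dots\}$, and let $f$ satisfy Assumptions \ref{A2} and \ref{A3}.

(i) If a sequence of tests satisfies $\limsup_n\sup_\alpha\Prob_{\alpha,0,f}(\mathrm{reject})\le\alpha_0$, then
\[
\limsup_n\inf_\alpha\Prob_{\alpha,c/\sqrt n,f}(\mathrm{reject})\le1-\Phi\big(z-c\sqrt{I_k(f)}\big).
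\]

(ii) Let $I_k(f)>0$. The test $T_n>z$ has asymptotic level $\alpha_0$, uniformly in $\alpha$, under every innovation law with support $\R$ that satisfies Assumption \ref{A2}. When the innovation density is $f$, its power converges to the bound in (i), uniformly in $\alpha$.

(iii) If $f$ is not Gaussian, then $I_k(f)>0$ for every $k$. If $f$ is Gaussian, then $I_k(f)=0$ for every $k\ge2$.
\end{theorem}

\noindent\textbf{Remark.} First, an unknown trend costs nothing for $\beta>1/4$. As $\beta$ crosses $1/4$ it costs exactly one unit of information, whatever $f$ is, and one unit is all that the Gaussian law has. Second, for the logistic law the functions $f^{(l)}/f$, $1\le l<k$, span the centered polynomials of degree less than $k$ in $F$. So $\psi$ is the Wilcoxon score, and $\chi_k$ is the logistic quantile function without its first $k-1$ Legendre components. The information is about $1.097$ for $\beta>1/4$, $0.097$ for $k=2,3$, and $0.032$ for $k=4,5$.

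\section{Conclusion}

The smoothness needed for root-$n$ inference in a locally stationary autoregression is a property of the innovation law, and for many laws any positive H\"older exponent is enough. Several questions remain. When $(q+1)\beta\le1/2$, our upper and lower bounds differ by an arbitrarily small power of $n$. We have found the efficiency bound only when the slope is constant, and not at the transition values of $\beta$. The theory does not cover heavy tails or an innovation law that changes with time. Finally, the results are asymptotic. The weights $\lambda_J$ grow quickly with $K$, and we have not studied the procedures in finite samples.

\section{Appendix}

Section \ref{app:lem} contains four lemmas. The remaining subsections prove the theorems in order.

\subsection{Preliminary lemmas}\label{app:lem}

Here $p\ge0$, and $k$ is any integer with $1\le k\le K/2$. Constants and stochastic orders are uniform in $t$ and in $\theta\in\Theta_\beta$, and $n$ is large. Put
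\[
\eta=\max\{(m/n)^\beta,n^{-1/(2k)}\},\qquad\bar\eta=\eta+m^{-1/2}.
\]
Since $m\asymp n^{2/K}$ and $K\ge2k$,
\begin{equation}\label{rates}
n^{-1/2}\le\eta^k,\qquad\sqrt{m/n}\le C\eta^{k-1},\qquad\sqrt{m/n}\,\bar\eta\le C\eta^k,\qquad\bar\eta^{K+1}\le C\eta^{k+1}.
\end{equation}
The last bound uses $m^{-(K+1)/2}\le n^{-1}\le\eta^{2k}$. We denote by $\cV$ a separable Hilbert space of smooth functions such that, for every $l$,
\begin{equation}\label{space}
|v^{(l)}(y)|\le C_l\|v\|(1+|y|)^{C_l}.
\end{equation}
This covers $\mathcal H$ and every finite-dimensional space of smooth functions with polynomially bounded derivatives.

\medskip\noindent\textit{Decoupling.} Let $X^{[s_0]}$ solve (\ref{model}) for dates after $s_0$ and vanish up to $s_0$. The condition $\sum_j|\phi_j|\le\rho$ gives uniformly bounded moments of every order, and $\|X_s-X_s^{[s_0]}\|_r\le C_r\rho^{(s-s_0)/p}$. For $p=0$ the difference is zero after $s_0$.

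In each summand of date $t$, compute $\hat\mu_{t-2im}$ from $X^{[t-2(i+1)m]}$, and compute the residuals from $X^{[t-2m]}$. Our summands have polynomially bounded derivatives in the observations. This replacement therefore changes them by $O(\rho^{m/p})$ in every $L^r$, even after taking the supremum over score functions in a bounded subset of $\cV$. The error is smaller than any power of $n$, and we make the replacement from now on.

The summand of date $t$ then depends only on the innovations in $(t-2(K+1)m,t]$. Its $K$ moment vectors are independent of each other and of its residuals, which depend on the innovations in $(t-2m,t]$. Moreover, for every $r$,
\begin{equation}\label{pilot}
|\E\hat\mu_{t-2im}-\mu(\theta_t)|\le C\eta,\qquad\|\hat\mu_{t-2im}-\mu(\theta_t)\|_r\le C_r\bar\eta .
\end{equation}
To see this, compare the process with the stationary autoregression that has coefficient $\theta_t$ and the same innovations. Their difference solves a stable recursion whose forcing term is $O(\eta)$ in $L^r$, so it is $O(\eta)$ on the window. For the stationary process, the projections $\E[Y_s\mid\cF_{s-j}]-\E[Y_s\mid\cF_{s-j-1}]$ decay geometrically in $j$ in $L^r$. Burkholder's inequality, applied for each $j$, bounds the centered window average by $O(m^{-1/2})$.

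\medskip\noindent\textit{A maximal inequality.} Let $Z_t$ take values in a Hilbert space and depend only on the innovations in $(t-M,t]$, where $M\le n$. Splitting the dates into $M$ residue classes and applying Doob's inequality to each gives
\begin{equation}\label{max}
\Big\|\max_{N\le n}\Big|\frac1n\sum_{t\le N}(Z_t-\E Z_t)\Big|\Big\|_2\le C\sqrt{M/n}\,\max_t\|Z_t\|_2 .
\end{equation}

\medskip\noindent\textit{Orders.} Fix a closed ball containing the range of $\Psi$. A random smooth function $R(\vartheta)$ \emph{has order $r$} at date $t$ if, for every multi-index $\iota$,
\[
|\partial^\iota R(\vartheta)|\le V_\iota\,(\eta+|\vartheta-\theta_t|)^{(r-|\iota|)_+}\quad\text{on the ball},
\]
where $V_\iota$ has uniformly bounded moments of every order. Orders add under multiplication and are preserved by conditional expectation.

For $s$ within a fixed distance of $t$, we have $r_s=\varepsilon_s+x_s$, where $x_s=(\theta_s-\vartheta)^\top U_s$ is $\cF_{s-1}$-measurable and has order $1$. For smooth $g$ with polynomially bounded derivatives, Taylor's formula shows that
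\begin{equation}\label{comp}
|g^{(l)}(0)|\le C\eta^{r-l}\ \text{ for all }l<r\quad\Longrightarrow\quad g(x_s)\text{ has order }r.
\end{equation}

\begin{lemma}\label{L1}
We have $\cP_t1=1$. If $R$ depends only on the innovations in $(t-2m,t]$ and has order $r\le k+1$, then $\|\cP_tR\|_2\le C\bar\eta^r$ and $|\E\,\cP_tR|\le C\eta^r$.
\end{lemma}

\begin{proof}
The $L^2$ bound follows from (\ref{pilot}), since $\Psi$ is Lipschitz and $\Psi(\mu(\theta_t))=\theta_t$.

Put $z_i=\hat\mu_{t-2im}-\mu(\theta_t)$, and let $\bar z_J$ be their average over $J$. Let $H(z)=\E R(\Psi(\mu(\theta_t)+z))$. By independence, $\E\,\cP_tR=\sum_J\lambda_J\E H(\bar z_J)$. The chain rule and Taylor's formula give
\[
H(z)=\sum_{l=0}^KH_l(z,\dots,z)+O(|z|^{K+1}),
\]
where $H_l$ is an $l$-linear form of norm $O(\eta^{(r-l)_+})$. The remainder contributes $O(\bar\eta^{K+1})=O(\eta^r)$. Next,
\[
|J|^KH_l(\bar z_J,\dots,\bar z_J)=\sum_{i_1,\dots,i_K\in J}H_l(z_{i_1},\dots,z_{i_l}).
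\]
By inclusion and exclusion, summing with the signs $(-1)^{K-|J|}$ leaves exactly the tuples $(i_1,\dots,i_K)$ that are permutations of $(1,\dots,K)$. Hence $\sum_J\lambda_JH_l(\bar z_J,\dots,\bar z_J)$ is the average of $H_l(z_{i_1},\dots,z_{i_l})$ over distinct indices. For $l=0$, this computation gives $\sum_J\lambda_J=1$. By independence and (\ref{pilot}), the average has expectation $O(\eta^{(r-l)_++l})=O(\eta^r)$.
\end{proof}

The functional $\hat\Lambda$ is a poor estimator of $\Lambda$. The next lemma shows that it is still accurate enough for calibration.

\begin{lemma}\label{L2}
(i) Fix $j,l\ge0$ and write $\tilde v=(y^jv)^{(l)}$. There are deterministic numbers $M_0=1$ and $M_i=O(\eta^i)$, not depending on $j$ or $l$, such that
\[
\sup_{v\in\cV,\ \|v\|\le1}\Big|\hat\Lambda\tilde v-\sum_{i<k}M_i\Lambda\tilde v^{(i)}\Big|=\Op(\eta^k).
\]
In particular, $\sup_{\|v\|\le1}|\hat\Lambda\tilde v-\Lambda\tilde v|=\Op(\eta)$.

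(ii) Let $\hat v\in\cV$ be random with $\|\hat v\|=\Op(1)$, and let $c$ be a constant. Suppose that $\hat\Lambda(y^j\hat v)^{(l)}=c\,1_{l=0}$ for all $l<k$, with probability tending to one. Then $\Lambda(y^j\hat v)^{(l)}=c\,1_{l=0}+\Op(\eta^{k-l})$ for all $l<k$.
\end{lemma}

\begin{proof}
(i) Write $\cP_t\tilde v(r_t)=\tilde v(\varepsilon_t)+\cP_t\{\tilde v(r_t)-\tilde v(\varepsilon_t)\}$, and view both terms as elements of the dual of $\cV$. By (\ref{space}) and (\ref{pilot}), their $L^2$ norms are $O(1)$ and $O(\bar\eta)$. By (\ref{max}) and (\ref{rates}),
\[
\sup_{\|v\|\le1}|\hat\Lambda\tilde v-\E\hat\Lambda\tilde v|=\Op(n^{-1/2}+\sqrt{m/n}\,\bar\eta)=\Op(\eta^k).
\]
Let $g(x)=\E\tilde v(\varepsilon+x)$. Then $\E\,\cP_t\tilde v(r_t)=\E\,\cP_tg(x_t)$ and $g^{(i)}(0)=\Lambda\tilde v^{(i)}$. By (\ref{comp}), $x_t^i$ has order $i$, and $g(x_t)-\sum_{i<k}g^{(i)}(0)x_t^i/i!$ has order $k$, uniformly in $\|v\|\le1$. Lemma \ref{L1} gives the claim with $M_i=|\cT|^{-1}\sum_t\E\,\cP_tx_t^i/i!$.

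(ii) Put $d_l=\Lambda(y^j\hat v)^{(l)}-c\,1_{l=0}$, so that $d_l=\Op(1)$ for every $l$. For $l<k$, part (i) gives $d_l=-\sum_{1\le i<k}M_id_{l+i}+\Op(\eta^k)$. Downward induction on $l$ yields $d_l=\Op(\eta^{k-l})$.
\end{proof}

For the next lemma, fix $d\ge1$. For $v=(v_0,v_1)\in\cV^2$, let $\xi_t(\vartheta;v)$ be a fixed finite sum of terms
\[
c(\vartheta)\prod_{i=0}^dg_i(r_{t-i}(\vartheta)).
\]
Here $c$ is smooth, and each $g_i$ is $v_0$, $v_1$, or a fixed polynomial. Let $\xi_t^*(v)$ be the same expression with $c(\theta_t)$ and $\varepsilon_{t-i}$ in place of $c(\vartheta)$ and $r_{t-i}(\vartheta)$.

\begin{lemma}\label{L3}
Let $v^*\in\cV^2$ be fixed, and let $\hat v$ be random with $\|\hat v-v^*\|=\Op(\eta)$. Put $\Delta_t(v)=\cP_t\xi_t(\cdot\,;v)-\xi_t^*(v^*)$. Then $n^{-1}\sum_{t\in\cT}|\Delta_t(\hat v)|^2=\op(1)$.

Suppose also that, for every $\epsilon>0$, there are uniformly bounded deterministic sets $\mathcal W_n\ni v^*$ such that $\Prob(\hat v\in\mathcal W_n)\ge1-\epsilon$ for large $n$, and such that
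\[
R_t(\vartheta;v)=\E[\xi_t(\vartheta;v)\mid\cF_{t-d-1}]-\E\xi_t^*(v^*)
\]
has order $k+1$, uniformly in $v\in\mathcal W_n$. Then
\[
\max_{N\le n}\Big|\frac1n\sum_{t\in\cT,\ t\le N}\Delta_t(\hat v)\Big|=\Op(\eta^{k+1})+\op(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
By (\ref{space}), evaluation at $y$ is represented by an element of $\cV$ whose norm and local Lipschitz constant in $y$ grow polynomially. Each term of $\cP_t\xi_t(\cdot\,;v)$ is therefore an inner product
\begin{equation}\label{tensor}
\langle Z_t^*+Z_t',\ v_{i_1}\otimes\dots\otimes v_{i_s}\rangle
\end{equation}
in a Hilbert tensor power of $\cV$. Here $Z_t^*$ represents the corresponding term of $\xi_t^*$ and depends only on $\varepsilon_{t-d},\dots,\varepsilon_t$. Neither $Z_t^*$ nor $Z_t'$ depends on $v$. We have $\|Z_t^*\|_2=O(1)$. Since $\cP_t1=1$, the mean value theorem and (\ref{pilot}) give $\|Z_t'\|_2=O(\bar\eta)$. The tensors built from $\hat v$ and from $v^*$ differ by $\Op(\eta)$. This proves the first claim.

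For the second claim, put $\bar\Delta_t(v)=\E\Delta_t(v)$ for deterministic $v$, and $\Delta_t^\circ=\Delta_t-\bar\Delta_t$. Then
\[
\Delta_t(\hat v)=\bar\Delta_t(\hat v)+\{\Delta_t^\circ(\hat v)-\Delta_t^\circ(v^*)\}+\Delta_t^\circ(v^*).
\]
We bound the contribution of each term to the maximum.

First, $\bar\Delta_t(v)=\E\,\cP_tR_t(\cdot\,;v)$. By Lemma \ref{L1}, this is $O(\eta^{k+1})$ uniformly on $\mathcal W_n$.

Second, by (\ref{max}) and (\ref{rates}), the centered partial sums of $Z_t^*+Z_t'$, divided by $n$, are uniformly $\Op(\eta^k)$ in norm. By (\ref{tensor}) and the Cauchy--Schwarz inequality, the middle term contributes $\Op(\eta^{k+1})$. No independence between $\hat v$ and the data is needed here.

Third, the pilots are $\cF_{t-d-1}$-measurable, so $\E[\Delta_t(v^*)\mid\cF_{t-d-1}]=\cP_tR_t(\cdot\,;v^*)$. The variables $\Delta_t(v^*)-\cP_tR_t(\cdot\,;v^*)$ split into $d+1$ martingale difference sequences with $L^2$ norms $O(\bar\eta)$. By Doob's inequality they contribute $\Op(\bar\eta n^{-1/2})$. Lemma \ref{L1} gives $\|\cP_tR_t(\cdot\,;v^*)\|_2=O(\bar\eta^2)$. By (\ref{max}) and (\ref{rates}), the centered versions of these last variables contribute
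\[
\Op(\sqrt{m/n}\,\bar\eta^2)=\Op\big(\eta^{k+1}+(mn)^{-1/2}\big).\qedhere
\]
\end{proof}

The last lemma turns differential operators into perturbations of a prior.

\begin{lemma}\label{L4}
Let $\cL$ be a differential operator of order at most $r\le M$, with smooth coefficients near $0\in\R^d$ and $\cL1=0$. For small $h>0$, let $\pi$ be a probability measure on the grid $\{0,h,\dots,Mh\}^d$. There is a signed measure $\nu$ on the grid, with total mass zero and total variation $O(h^{-r})$, such that for every smooth $g$,
\[
\Big|\int g\,d\nu-\int\cL g\,d\pi\Big|\le Ch^{M+1-r}\max_{|\iota|=M+1}\ \sup_{[0,Mh]^d}|\partial^\iota g| .
\]
The same holds for $L^1$-valued $g$, with $L^1$ norms in place of absolute values.
\end{lemma}

\begin{proof}
Consider polynomials of degree at most $M$. Tensor Lagrange interpolation expresses each derivative of order $j$ at a grid point as a combination of the grid values, with coefficients $O(h^{-j})$. This defines $\nu$ so that the two integrals agree on such polynomials. In particular, $\int1\,d\nu=0$. Now subtract from $g$ its Taylor polynomial of degree $M$ at zero. On the cube, the derivatives of order $j$ of the remainder are bounded by $Ch^{M+1-j}$ times the maximum in the statement.
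\end{proof}

\subsection{Proof of Theorem \ref{T1} and Corollary \ref{C1}}

Take $k=\min(q,K/2)$ and $\cV=\mathcal H$.

\medskip\noindent\textbf{1st step: calibration.} Let $k'\le K/2$. A vector $(c_{jl})$ lies in the kernel of $D_{k'}^*$ exactly when the tempered distribution
\[
\sum_{j\le1,\ l<k'}(-1)^lc_{jl}\,y^jf^{(l)}
\]
annihilates every translate of the Gaussian kernel, because these translates span a dense subspace of $\mathcal H$. The Fourier transform of the kernel has no zeros, so this happens exactly when the distribution vanishes. Hence $G_{k'}$ is invertible if and only if $k'\le q$.

By Lemma \ref{L2}(i), $\|\hat D_{k'}-D_{k'}\|=\Op(\eta)$. Since $\eta\log n\to0$, we get $\Prob(\hat k=k)\to1$ and $\|\hat w-w^*\|=\Op(\eta)$. For $w=(w_0,w_1)$ and $i,j\in\{0,1\}$, put
\[
g_{ij}(x)=\E[(\varepsilon+x)^jw_i(\varepsilon+x)]-1_{i=j}.
\]
Let $\mathcal W_n$ consist of the $w$ with $\|w\|\le C$ and $|g_{ij}^{(l)}(0)|\le C\eta^{k-l}$ for all $i,j$ and all $l<k$. For large $C$ this set contains $w^*$, because $D_kw_i^*=e_i$. By Lemma \ref{L2}(ii), it contains $\hat w$ with probability at least $1-\epsilon$ when $C$ and $n$ are large.

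\medskip\noindent\textbf{2nd step: bias.} Let $w\in\mathcal W_n$. For $s=t-1,\dots,t-p$,
\[
\E[w_i(r_s)r_s^j\mid\cF_{s-1}]=1_{i=j}+g_{ij}(x_s),
\]
and $g_{ij}(x_s)$ has order $k$ by (\ref{comp}). Put $r_-=(r_{t-1},\dots,r_{t-p})^\top$ and $X_-=(X_{t-1},\dots,X_{t-p})^\top$. Each entry of $W_t$ and of $W_tr_-^\top$ is a product of $p$ factors $w_i(r_s)r_s^j$ of order zero, one for each date. All its factors have $i=j$ exactly when it is a diagonal entry of $W_tr_-^\top$. Conditioning successively, from the latest date to the earliest, shows that
\[
\E[W_t\mid\cF_{t-p-1}]\quad\text{and}\quad\E[W_tr_-^\top\mid\cF_{t-p-1}]-\mathrm{Id}
\]
have order $k$.

By the definition of $B=B(\vartheta)$, we have $r_-=B^\top X_-+b$, where $b$ is $\cF_{t-p-1}$-measurable and has order zero. The entries of $B^{-1}$ are polynomials in $\vartheta$. Since $X_-^\top=(r_--b)^\top B^{-1}$, the matrix $\E[BW_tX_-^\top\mid\cF_{t-p-1}]-\mathrm{Id}$ has order $k$. Finally,
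\[
\E[r_t\mid\cF_{t-1}]=(\alpha_t-\vartheta_0)+X_-^\top\{\phi(t/n)-(\vartheta_1,\dots,\vartheta_p)^\top\},
\]
and both coefficient differences have order $1$. It follows that $\E[\xi_t(\vartheta;w)\mid\cF_{t-p-1}]-\phi(t/n)$ has order $k+1$, uniformly on $\mathcal W_n$.

\medskip\noindent\textbf{3rd step: limit laws.} We have $\xi_t^*(w^*)=\phi(t/n)+B(\theta_t)W_t^*\varepsilon_t$, with mean $\phi(t/n)$. So Lemma \ref{L3} applies to each coordinate, with $d=p$. The dates outside $\cT$ contribute $\Op(m/n)=\op(n^{-1/2})$, because $K\ge6$. Also,
\[
\eta^{k+1}=O(n^{-\gamma}+n^{-(k+1)/(2k)})=O(n^{-\gamma})+o(n^{-1/2}).
\]
This proves the expansion.

The identity $\E[W_t^*(\varepsilon_{t-1},\dots,\varepsilon_{t-p})]=\mathrm{Id}$ shows that $\Sigma$ is positive definite. The vectors $W_t^*\varepsilon_t$ are stationary, $p$-dependent martingale differences with all moments and covariance $\Sigma$. Doob's inequality gives the uniform rate. Since $B(\theta(\cdot))$ is continuous, the martingale functional central limit theorem gives the limit process. This proves Theorem \ref{T1}.

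The first claim of Lemma \ref{L3}, applied to $\zeta_t$, and the law of large numbers give
\[
\hat V=\int_0^1B(\theta(v))\Sigma B(\theta(v))^\top dv+\op(1),
\]
uniformly in $\theta$. The eigenvalues of the integral are bounded above and away from zero. Part (i) of Corollary \ref{C1} follows by a deterministic time change. In part (ii), $B(\theta(\cdot))$ is constant, because it does not involve the intercept. The statements on power follow from $\sup_u|\hat S_n-S_n|=\Op(n^{-1/2})$. \qed

\subsection{Proof of Theorem \ref{T2}}

\textbf{1st step: the parametric bound.} Compare $\theta\equiv0$ with the curve whose only nonzero component is $\phi_j\equiv c_1n^{-1/2}$. The Kullback--Leibler divergence of the first law from the second is
\[
\sum_{t>j}\E\{\log f(\varepsilon_t)-\log f(\varepsilon_t-c_1n^{-1/2}\varepsilon_{t-j})\}\le Cc_1^2,
\]
by Taylor's formula and Assumption \ref{A3}. For small $c_1$, Pinsker's inequality keeps the total variation distance below $1/2$. This proves (i) when $(q+1)\beta\ge1/2$.

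\medskip\noindent\textbf{2nd step: normalizing the equation.} From now on $q<\infty$. We claim that $b_0\ne0$ in (\ref{stein}). If $b_0=0$, integrating (\ref{stein}) gives $a_0=b_1$. The left side of (\ref{stein}) is then the derivative of
\[
\sum_{l=1}^q(a_l+b_ly)f^{(l-1)}-\sum_{l=2}^qb_lf^{(l-2)}.
\]
This function is constant and integrable, so it vanishes. Since $(a_q,b_q)\ne(0,0)$, we obtain a nontrivial equation of order $q-1$, a contradiction. We normalize so that $b_0=1$.

Fix an integer $R>1/\beta$. Put $M=R(q+1)$ and $h=c_0n^{-\beta}$, so that $nh^{M+1}\to0$. Below we perturb a constant curve by at most $Mh$ in each coordinate at each point $t/n$, and interpolate linearly. For small $c_0$, all the resulting curves lie in $\Theta_\beta$.

\medskip\noindent\textbf{3rd step: estimation.} Let $(q+1)\beta<1/2$. Split the dates into $N=\lfloor n/(p+1)\rfloor$ blocks of length $p+1$ and a remainder. In a block starting at $s$, let the intercept be $\delta_1$ at date $s$ and $\delta_2$ at date $s+j$, and let $\phi_j=\delta_3$ at date $s+j$. Set all other coefficient values to zero. The blocks are independent. Only the pair $(X_s,X_{s+j})$ depends on $\delta$, and its density is
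\[
g_\delta(y,y')=f(y-\delta_1)f(y'-\delta_2-\delta_3y).
\]
With $\partial_i=\partial/\partial\delta_i$, let $\cL=\sum_{l\le q}(-\partial_1)^l(a_l\partial_2+b_l\partial_3)$. Then $\cL\delta_3=1$ and
\[
\cL g_\delta|_{\delta=0}=-f'(y')\sum_{l\le q}(a_l+b_ly)f^{(l)}(y)=0 .
\]
Apply Lemma \ref{L4} with $r=q+1$ and the point mass at zero. By Assumptions \ref{A2} and \ref{A3}, the derivatives of $g_\delta$ are bounded in $L^1$. We obtain a signed measure $\nu$ with
\[
\int d\nu=0,\qquad\int\delta_3\,d\nu=1,\qquad\Big\|\int g_\delta\,d\nu\Big\|_{L^1}\le Ch^{M-q}.
\]
Let $\pi$ be uniform on the grid. For small $c_1$, both $\pi_\pm=\pi\pm c_1h^{q+1}\nu$ are probability measures. Draw $\delta$ independently in each block, from $\pi_+$ under one prior and from $\pi_-$ under the other. The two resulting laws of the data are within $CNh^{M+1}=o(1)$ in total variation.

The prior means of $S_{n,j}(1)$ differ by $2c_1h^{q+1}N/n$. Its prior standard deviations are $O(hn^{-1/2})$, which is $o(h^{q+1})$ because $q\beta<1/2$. Compare any estimator with the midpoint of the two means. Under one of the priors, its error exceeds a quarter of their difference with probability at least $1/2-o(1)$. This completes (i).

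\medskip\noindent\textbf{4th step: testing the order.} Let $p\ge2$. Start from the constant curve with $\phi_{p-1}=\rho/2$ and all other components zero. Split the dates into pairs $(s,s+1)$, leaving a possible last date unperturbed. Write $x=X_{s+1-p}$, which is observed before date $s$. Perturb the pair by setting
\begin{align*}
X_s&=\delta_1+(\rho/2+\delta_2)x+\varepsilon_s,\\
X_{s+1}&=(\rho/2)X_{s+2-p}+\delta_3+\delta_4X_s+\delta_0x+\varepsilon_{s+1}.
\end{align*}
Thus $\delta_0$ is the value of $\phi_p$ at date $s+1$, and $\delta=(\delta_1,\dots,\delta_4)$ is a nuisance. Let $g_{\delta_0,\delta}(y,y')$ be the conditional density of the pair given the past. It satisfies
\[
\partial_4g=y\,\partial_3g,\qquad\partial_0g=x\,\partial_3g,\qquad\partial_2g=x\,\partial_1g .
\]
Evaluating (\ref{stein}) at $y-\delta_1-(\rho/2+\delta_2)x$ gives
\[
\sum_{l\le q}\big[a_l+b_l\{y-\delta_1-(\rho/2+\delta_2)x\}\big](-\partial_1)^l\partial_3g=0 .
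\]
Use the three identities to eliminate $y$ and $x$. Since $b_0=1$, this yields $\partial_0g=\cL g$, where now
\[
\cL=\frac1{\rho/2+\delta_2}\sum_{l=0}^q\big\{(a_l-b_l\delta_1)(-\partial_1)^l\partial_3+b_l(-\partial_1)^l\partial_4\big\}+\sum_{l=1}^qb_l\,\partial_2(-\partial_1)^{l-1}\partial_3 .
\]
This operator has order at most $q+1$ and acts on the nuisance only. It depends neither on $\delta_0$ nor on the data. Hence $\partial_0^rg=\cL^rg$ for every $r$.

Let $\pi$ be uniform on $\{0,h,\dots,Mh\}^4$. For $1\le r\le R$, let $\nu_r$ be the measure given by Lemma \ref{L4} for $\cL^r$ and $\pi$. Its total variation is $O(h^{-r(q+1)})$. Put $\delta_0=c_1h^{q+1}$. For small $c_1$,
\[
\pi_0=\pi+\sum_{r=1}^R\frac{\delta_0^r}{r!}\,\nu_r
\]
is a probability measure. Taylor's formula in $\delta_0$ and Lemma \ref{L4} give
\[
\Big\|\int g_{\delta_0,\delta}\,d\pi-\int g_{0,\delta}\,d\pi_0\Big\|_{L^1}\le C(1+|x|)^C(\delta_0^{R+1}+h^{M+1})\le C(1+|x|)^Ch^{M+1}.
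\]

Under the null prior, set $\phi_p\equiv0$ and draw $\delta$ from $\pi_0$, independently across pairs. Under the alternative prior, use the value $\delta_0$ and draw $\delta$ from $\pi$. The two integrals above are the conditional densities of a pair given the past under the two priors. By telescoping, the $L^1$ distance between the joint laws is at most the sum of the expected $L^1$ distances between these conditional densities. The moments of $x$ are bounded, so this sum is $O(nh^{M+1})=o(1)$. Under the alternative prior, $S_{n,p}(1)=\delta_0\lfloor n/2\rfloor/n$. This proves (ii). \qed

\subsection{Proof of Theorem \ref{T3}}

\textbf{1st step: part (iii).} For a Gaussian density, $y=-\sigma^2f'/f$, so $I_k=0$ for $k\ge2$. Conversely, $I_k=0$ means that $yf$ is a linear combination of $f',\dots,f^{(k-1)}$. The characteristic function then solves $\hat f'=Q\hat f$ for a polynomial $Q$, so it is the exponential of a polynomial. By the theorem of \citet{M39}, a characteristic function of this form has an exponent of degree at most two. Hence $f$ is Gaussian.

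\medskip\noindent\textbf{2nd step: part (ii).} Integration by parts and the definition of the projection give
\begin{equation}\label{chi}
\E_f\chi_k^{(l)}=0,\qquad0\le l<k .
\end{equation}
Work under $\phi=0$ and an innovation law $F$ as in the statement. Let $\cV$ be spanned by $\psi$, $\chi_k$ and the polynomials of degree less than $k$. Define $v^*$ as $\hat v$, with $\Lambda$ in place of $\hat\Lambda$. Lemma \ref{L2}(i) gives $\|\hat v-v^*\|=\Op(\eta)$. Applied to the span of the products of elements of $\cV$, it also gives $\hat\Lambda\hat v_i^2=\Lambda v_i^{*2}+\op(1)$.

Both limits are positive, because $F$ has full support and neither $v_i^*$ vanishes identically. Indeed, $\psi$ is not constant. If $\chi_k$ were a polynomial of degree less than $k$, then (\ref{chi}) would force $\chi_k=0$, contrary to $I_k>0$.

Lemma \ref{L2} further gives $\Lambda\hat v_0=\Op(\eta)$ and $\Lambda\hat v_1^{(l)}=\Op(\eta^{k-l})$ for $l<k$. Let $\mathcal W_n$ be the set of $v$ with $\|v\|\le C$ that satisfy these bounds with constant $C$. For $v\in\mathcal W_n$,
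\[
\E[v_0(r_t)v_1(r_{t-1})\mid\cF_{t-2}]=\E v_0(\varepsilon+\alpha_t-\vartheta)\cdot\E v_1(\varepsilon+\alpha_{t-1}-\vartheta)
\]
has order $1+k$, by (\ref{comp}). Our choice of $K$ makes $\eta^{k+1}=o(n^{-1/2})$. Lemma \ref{L3} with $d=1$ now yields, uniformly in $\alpha$,
\[
T_n=(n\,\Lambda v_0^{*2}\,\Lambda v_1^{*2})^{-1/2}\sum_{t=2}^nv_0^*(\varepsilon_t)v_1^*(\varepsilon_{t-1})+\op(1).
\]
The leading term does not involve $\alpha$ and is asymptotically standard normal. This proves the claim on the level.

If $F$ has density $f$, then $v^*=(\psi,\chi_k)$ by (\ref{chi}). For any sequence of trends, Taylor's formula shows that the log-likelihood ratio of $(\alpha,c/\sqrt n)$ to $(\alpha,0)$ is, under the latter,
\[
\frac c{\sqrt n}\sum_{t=2}^n\psi(\varepsilon_t)(\alpha_{t-1}+\varepsilon_{t-1})-\frac{c^2I}2\Big(\sigma^2+\frac1n\sum_t\alpha_t^2\Big)+\op(1).
\]
Pass to a subsequence along which $n^{-1}\sum_t\alpha_t^2$ converges. By the martingale central limit theorem, the log-likelihood ratio and $T_n$ are jointly asymptotically normal. Their limiting covariance is $cI\,\E_f[\varepsilon\chi_k(\varepsilon)]/\sqrt{I_k}=c\sqrt{I_k}$, whatever the subsequence. Le Cam's third lemma gives the stated power.

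\medskip\noindent\textbf{3rd step: part (i).} For $k=1$, take $\alpha\equiv0$ and apply the Neyman--Pearson lemma to the last expansion.

Let $k\ge2$, so that $k\beta<1/2$. Put $h=c_0n^{-\beta}$ with $c_0$ small, let $\pi$ be uniform on $\{0,h,\dots,(k-1)h\}$, and let $f_n=f*\pi$. For $1\le l<k$, Lemma \ref{L4} with $M=k-1$ gives a signed measure $\nu_l$ on this grid that represents the $l$th derivative at zero. Write $P_k=\sum_lc_lf^{(l)}/f$, and define
\[
\nu_*=\sum_l(-1)^lc_l\nu_l,\qquad\psi_n=\frac{f*\nu_1}{f_n},\qquad P_{k,n}=\frac{f*\nu_*}{f_n}.
\]
Both functions have mean zero under $f_n$. By Lemma \ref{L4}, they converge to $\psi$ and $P_k$ locally uniformly.

Their moments under $f_n$ are bounded. Indeed, for small $\epsilon>0$, Assumption \ref{A3} bounds $f(y-x)/f(y)$ above and below when $|y|\le h^{-\epsilon}$ and $0\le x\le kh$. On this range, Lemma \ref{L4} bounds both functions by a fixed polynomial. Elsewhere they are $O(h^{-k})$, and that region has probability smaller than every power of $h$. In addition, $f_n^{(l)}/f_n$ is a weighted average of translates of $f^{(l)}/f$. Hence the derivatives of $\log f_n$ are polynomially bounded, uniformly in $n$, and converge to those of $\log f$.

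Fix a block length $N\ge2$. Under the null, draw the intercepts independently across blocks from
\[
\pi^{\otimes N}+\frac c{\sqrt n}\sum_{i=2}^N\pi^{\otimes(i-2)}\otimes\nu_*\otimes\nu_1\otimes\pi^{\otimes(N-i)},
\]
and use $\pi$ at the remaining dates. The perturbation has mass zero and total variation $O(n^{-1/2}h^{-k})=o(1)$, on a grid with a fixed number of points. So this is a probability measure for large $n$. Under the alternative $\phi=c/\sqrt n$, draw all intercepts independently from $\pi$. For small $c_0$, linear interpolation gives admissible trends in both cases.

With respect to $f_n^{\otimes n}$, the two laws of the data have densities
\[
L_0=\prod_{\rm blocks}\Big\{1+\frac c{\sqrt n}\sum\nolimits'P_{k,n}(X_{t-1})\psi_n(X_t)\Big\},\qquad
L_1=\prod_{t=1}^n\frac{f_n(X_t-cn^{-1/2}X_{t-1})}{f_n(X_t)},
\]
where $\sum'$ omits the first date of each block. Under $f_n^{\otimes n}$, the bounds above and Taylor's formula give
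\begin{align*}
\log L_0&=\frac c{\sqrt n}\sum\nolimits'P_{k,n}(X_{t-1})\psi_n(X_t)-\frac{c^2I}2\Big(1-\frac1N\Big)\E_fP_k^2+\op(1),\\
\log L_1&=-\frac c{\sqrt n}\sum_tX_{t-1}\frac{f_n'(X_t)}{f_n(X_t)}-\frac{c^2I}2\sigma^2+\op(1),
\end{align*}
where $\sum'$ now runs over all blocks. The two sums are martingales and are jointly asymptotically normal. Since $\E_f[\varepsilon P_k(\varepsilon)]=\E_fP_k^2$, the difference $\log L_1-\log L_0$ has limiting variance
\[
s_N^2=c^2I\{\sigma^2-(1-1/N)\E_fP_k^2\}=c^2I_k+c^2I\,\E_fP_k^2/N .
\]
By Le Cam's third lemma, $\log(L_1/L_0)$ converges to $\mathcal N(-s_N^2/2,s_N^2)$ under the null mixture.

A test as in (i) has asymptotic level at most $\alpha_0$ under that mixture. By the Neyman--Pearson lemma, its power under the alternative mixture is at most $1-\Phi(z-s_N)+o(1)$. The same bound holds for its infimum power over the trends. Letting $N\to\infty$ completes the proof. \qed

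\end{document}
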